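# Safe Opportunistic Approachability in Arbitrary Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opportunistic approachability strategy protects the agent against an arbitrary opponent, and reaches a better target whenever the opponent's play turns out to be restricted. Bernstein, Mannor and Shimkin constructed such strategies for repeated matrix games and left stochastic games for future work. In a stochastic game, an attempt to exploit the opponent may cause an irreversible loss. We solve the problem for all finite stochastic games, with no recurrence assumption. A monotone family of convex targets, one for each restriction, can be approached by a single strategy at arbitrarily small irreversible risk if and only if each target can be so approached by an agent who is told the restriction in advance. The same algorithm strengthens the Mertens–Neyman theorem. Every finite zero-sum stochastic game has an ε-optimal strategy that, against every finite automaton, earns in the long run whatever an informed and safe agent could earn from the states where the play settles. We also obtain opportunistic strategies for nonconvex sets that satisfy the dual condition, and for regret minimization under sample-path constraints.

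*Keywords:* Blackwell's approachability; stochastic games; safe exploitation; no-regret algorithms

## 1. Introduction

In Blackwell's approachability problem [3], an agent steers a long-run average reward vector toward a target set, against an arbitrary opponent. If the opponent were known to use only a subset $Q$ of its mixed actions, the agent could aim for a better target. Bernstein, Mannor and Shimkin [1] asked whether this is possible without knowing $Q$. For repeated matrix games they gave a strategy that approaches, for all $Q$ at once, the convex hull of the rewards obtained by responding to the members of $Q$. They named stochastic games as a subject for future work.

Two examples show what changes when there is a state.

**Example 1.** At the initial state the agent may wait, for a reward of 0, or enter. Entry is final. It pays $+1$ at all later stages if the opponent's simultaneous action is 1, and $-1$ if that action is 0. Waiting forever is optimal, but it is wasteful against an opponent who plays 1 with probability 2/3. Testing for such a bias and then entering is unsafe, since the opponent can pass the test and switch. The remedy here, due to Blackwell and Ferguson [4], is to enter with a small probability that follows the opponent's record. In a general game, risks of this kind recur, and whether one is worth taking depends on the opponent's unknown restrictions at other states.

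**Example 2.** An agent controls a Markov system that is also affected by an opponent. It wishes to maximize an average reward subject to average cost constraints. The best reward in hindsight is unattainable in general, because of the dynamics [15] and also because of the constraints [16]. One would still like to attain it against a stationary opponent, while meeting the constraints against every opponent. Recurrence assumptions are hard to justify here. Even a matrix game becomes a stochastic game with transient states when the opponent's behavior is governed by a finite automaton.

The contributions of this paper are as follows.

- We characterize the families of convex targets that can be approached opportunistically and safely in an arbitrary finite stochastic game. Up to the arbitrarily small enlargement of restrictions already used in [1], advance knowledge of the restriction gives no advantage (Theorem 1).
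- We show that every finite zero-sum stochastic game has a single ε-optimal strategy that exploits all finite-memory restrictions in the long run, as far as safety permits. Against finite automata the guarantee needs no enlargement (Theorem 2).
- We extend response-based opportunistic approachability and constrained regret minimization to all finite stochastic games (Theorem 3 and its corollaries).
- We show that convexity is needed, and that the Cesàro-type restrictions of [1] cannot be carried over even to two states (Examples 3 and 4).

Approachability of a fixed set in stochastic games was studied by Shimkin and Shwartz [22] and Milman [19], and for expected rewards by Flesch, Laraki and Perchet [6]. Mannor and Shimkin [15] studied regret minimization under a recurrence assumption. For repeated games, Marinov et al. [17] recently gave efficient opportunistic algorithms with polynomial rates. Irreversible losses do not arise in their model.

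In repeated games, strategies that guarantee the value and also exploit a stationary opponent go back to Hannan [12]; see also [8, 9]. Gilboa and Samet [10] studied optimal play against connected automata. Worst-case guarantees have been combined with good performance against a stochastic model in turn-based games [5] and in unknown Markov decision processes [14]. Grand-Clément and Vieille [11] study simple strategies that secure the value against stationary opponents. We know of no earlier result that combines ε-optimality with exploitation of unknown restrictions in general simultaneous-move stochastic games.

Our algorithm builds on three known ideas. Tying a discount rate to an accumulated surplus is the method of Mertens and Neyman [18]. Steering by the gradient of a potential follows Hart and Mas-Colell [13]. Planning against the hull of the opponent's past play appears in [17]. We combine them so that one submartingale controls the irreversible risk and all the target inequalities together. We make no claim of computational efficiency.

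Section 2 reviews the model. Section 3 gives the definitions and the characterization, and §4 presents and analyzes the algorithm. Zero-sum games are treated in §5 and constrained regret in §6. Section 7 concludes, and two appendices contain the remaining proofs.

## 2. Review of stochastic games

The state set $\mathcal X$ and the action sets $\mathcal A$ and $\mathcal Z$ are finite. At stage $n$, in state $x_n$, the agent and the opponent simultaneously draw actions $a_n$ and $z_n$ from mixed actions $p_n$ and $q_n$. These may depend on all past states and actions. The reward is $r_n=r(x_n,a_n,z_n)\in\mathbb R^\ell$, and the next state has law $P(\cdot\mid x_n,a_n,z_n)$. The agent knows $r$ and $P$. Let $\bar r_n=n^{-1}\sum_{t\le n}r_t$.

Let $\mathcal R$ be the convex hull of the rewards. We scale the Euclidean distance $d$ so that $\mathcal R$ has diameter at most 1, and set $d(\cdot,\emptyset)=1$. For $w:\mathcal X\to\mathbb R$, let $Pw(x,p,q)$ be the expectation of $w$ at the next state. For an affine function $g$ on $\mathbb R^\ell$, let $g(x,p,q)$ be the expectation of $g(r(x,a,z))$.

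A *memory* is a finite deterministic automaton that reads the triples $(x_n,a_n,z_n)$. Adjoining its state to $x_n$ gives another finite stochastic game, whose state we denote by $\xi_n$.

We use the following standard results.

**Fact 1** ([21, 2, 18]). *In a finite zero-sum stochastic game, let $w_\lambda$ be the normalized value for the discount factor $1/(1+\lambda)$. It is the unique solution of Shapley's equation. There are a function $w$, the value, and $\alpha\in(0,1]$ such that $\|w_\lambda-w\|_\infty\le\lambda^\alpha$ for all small $\lambda$.*

*For every $\eta>0$ the maximizer has a strategy and an integer $N$ with the following property. From every state $x$ and against every strategy, the expected $n$-stage average payoff is at least $w(x)-\eta$ for all $n\ge N$, and so is the expected lower limit of the averages. The symmetric statement holds for the minimizer.*

We call such strategies *$\eta$-optimal*.

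**Fact 2** ([20, 7]).

(a) *If $g$ has nonnegative average on every recurrent class of a finite Markov chain $P$, then $g+Ph-h\ge0$ for some $h$.*

(b) *The invariant probabilities of an irreducible chain on $k$ states are proportional to polynomials in the transition probabilities that are homogeneous of degree $k-1$ and have nonnegative coefficients.*

(c) *In a finite communicating Markov decision process, some stationary strategy attains, from every state, the largest average reward of any invariant state-action distribution.*

## 3. Opportunistic approachability

### 3.1. Restricted play

A *restriction* is a family $Q=(Q_x)_{x\in\mathcal X}$ of closed convex subsets of $\Delta(\mathcal Z)$. These sets may be empty, and we write $\operatorname{dom}Q=\{x:Q_x\ne\emptyset\}$. Inclusions between restrictions are understood state by state. A restriction is *polytopal* if every nonempty $Q_x$ is a polytope. For $I\subseteq\mathcal X$, the restriction $Q|_I$ agrees with $Q$ on $I$ and is empty elsewhere.

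Let $Q_x^\delta$ consist of the mixed actions that lie within $\ell_1$-distance $\delta$ of $Q_x$ and use only pure actions that some member of $Q_x$ uses. This enlargement is monotone, preserves polytopes, and satisfies $(Q^\delta)^{\delta'}\subseteq Q^{\delta+\delta'}$. For every $Q$ and $\delta>0$ there is a polytopal $K$ with $Q\subseteq K\subseteq Q^\delta$.

Fix nondecreasing positive integers $\tau(t)$ with
$$\tau(t)/\log t\to\infty,\qquad \tau(t)=t^{o(1)}.$$
For example, take $\tau(t)=\lceil\log^2(t+1)\rceil$. The *block* opening at stage $t$ consists of the first $\tau(t)$ visits to the state $x_t$ from stage $t$ on. Let $\hat q_t$ be the empirical distribution of the opponent's actions in this block. It is defined for all but finitely many $t$.

**Definition 1 (Restricted play).** A play is *$Q$-restricted* if $\hat q_t\in Q_{x_t}$ for all but finitely many $t$.

This is a property of the observed sample path. An empty $Q_x$ says that $x$ is visited only finitely often. As in [1], restrictions on mixed actions lead to restrictions on observed play.

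**Lemma 1.** *Almost surely, for every $Q$, if $q_n\in Q_{x_n}$ for all large $n$, then the play is $Q^\delta$-restricted for every $\delta>0$.*

*Proof.* Let $\tilde q_t$ be the average of the opponent's mixed actions over the block opening at $t$. By Azuma's inequality, the probability that this block is completed and $|\hat q_t(z)-\tilde q_t(z)|>\delta$ is at most $2e^{-\delta^2\tau(t)/2}$. These bounds are summable, so $\hat q_t-\tilde q_t\to0$ almost surely. Also, almost surely, no action of probability zero is ever played. The claim follows from the convexity of $Q_x$. □

### 3.2. Safe strategies and the informed agent

Call $u:\mathcal X\to\mathbb R$ *defensible* if at every $x$ the agent has a mixed action $p$ with $Pu(x,p,z)\ge u(x)$ for all $z$. Such a $p$ is *safe*. Constants are defensible. So is the value of any zero-sum game with transitions $P$, as one sees by letting $\lambda\to0$ in Shapley's equation. We fix a defensible $u$, which measures what the agent must not lose irreversibly.

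**Definition 2 (Safety).** A strategy is *$\varepsilon$-safe* if $\mathbb E\,u(x_T)\ge u(x_1)-\varepsilon$ for every initial state, every strategy of the opponent and every bounded stopping time $T$.

If $u$ is constant, every strategy is 0-safe. A *$Q$-strategy* is a strategy of the opponent with $q_n\in Q_{x_n}$ whenever $x_n\in\operatorname{dom}Q$.

**Definition 3 (Informed approachability).** A set $S$ is *safely $Q$-approachable* if for every $\varepsilon>0$ some $\varepsilon$-safe strategy has the following property. From every state and against every $Q$-strategy, almost surely, either the play visits a state outside $\operatorname{dom}Q$ or $d(\bar r_n,S)\to0$.

We next give the counterpart of Blackwell's half-space condition. For a polytopal $K$ and an affine $g$, define a finite zero-sum stochastic game $\Gamma(K,g)$. At state $x$ the agent, who maximizes, chooses $a$. Simultaneously, the opponent does one of three things.

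- It *stops*, and the payoff is $u(x)$ from this stage on.
- It *strikes* with some $z\in\mathcal Z$, and the payoff is $Pu(x,a,z)$ from this stage on.
- It *continues* with a vertex $q$ of $K_x$. The stage payoff is $u(x)+g(x,a,q)$, and the next state has law $P(\cdot\mid x,a,q)$.

Shapley's equation for this game is
$$w_\lambda(x)=\max_p\min\Big\{u(x),\ \min_zPu(x,p,z),\ \min_{q\in K_x}\frac{\lambda\big(u(x)+g(x,p,q)\big)+Pw_\lambda(x,p,q)}{1+\lambda}\Big\}.\tag{1}$$
Thus $w_\lambda\le u$, with equality outside $\operatorname{dom}K$.

**Definition 4 (Enforceability).** The function $g$ is *enforceable on $K$* if the value of $\Gamma(K,g)$ is $u$.

Enforceability is preserved when $K$ shrinks, when $g$ increases, and when a memory is adjoined. With a single state and $K\neq\emptyset$, it says that $\max_p\min_{q\in K}g(p,q)\ge0$.

### 3.3. Opportunistic strategies

A *target map* assigns to each restriction $Q$ a closed convex set $S(Q)\subseteq\mathcal R$, possibly empty, so that $Q\subseteq Q'$ implies $S(Q)\subseteq S(Q')$. Following [1], put
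$$S^+(Q)=\bigcap_{\delta>0}S(Q^\delta).$$

**Definition 5 (Opportunistic strategy).** A strategy is *opportunistic* for $S$ if, from every state and against every opponent, the following holds almost surely: $d(\bar r_n,S^+(Q))\to0$ for every $Q$ such that the play is $Q$-restricted.

**Theorem 1.** *For every finite stochastic game, defensible $u$ and target map $S$, the following are equivalent.*

(i) *For every $\varepsilon>0$ there is an $\varepsilon$-safe strategy that is opportunistic for $S$.*

(ii) *For every $Q$, the set $S^+(Q)$ is safely $Q$-approachable.*

(iii) *For every polytopal $K$, every affine function that is nonnegative on $S^+(K)$ is enforceable on $K$.*

The proof is in §4.4. We first show that two features of the statement are needed. The restrictions in [1] allow a vanishing fraction of exceptional stages, placed arbitrarily. In that respect the one-state results of [1] are not contained in Theorem 1. With two states, such an allowance makes opportunism impossible.

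**Example 3.** Let $u=0$. At a home state, the agent either stays or goes to a market, and the reward is $(0,0)$. At the market it spends $a\in\{1/2,1\}$, earns $z\in\{0,1\}$, receives $(b,c)=(a,z-a)$, and returns home. Let $y(Q)$ be the least probability of $z=1$ that $Q$ allows at the market, with $y(Q)=1$ if that component is empty. Put
$$S(Q)=S^+(Q)=\{(b,c)\in\mathcal R:\ c\ge0,\ b\ge y(Q)-1/2\}.$$
An informed agent stays home if $y(Q)\le1/2$. Otherwise it always goes and spends $y(Q)$ on average. Hence (ii) holds.

Suppose that an opportunistic strategy also ensured $\bar b_n\to1/2$ whenever the fraction of market visits with $z=0$ tends to zero. Put $t_0=1$. In round $j$, let the opponent play 1 until a stage $t_j\ge(j+2)t_{j-1}$ with $\bar b_{t_j}\ge1/2-1/j$, and then play 0 until stage $2t_j$. Almost surely every round ends.

At stage $t_j$ the accumulated balance is $o(t_j)$. Since $\liminf\bar c_n\ge0$, only $o(t_j)$ market visits occur during $(t_j,2t_j]$. The fraction of visits with $z=0$ therefore tends to zero. But $\bar b_{2t_j}\le1/4+o(1)$, a contradiction. □

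**Example 4.** Convexity is needed even with one state. Take the game of [1, Example 1], in which $r(0,0)=2$, $r(1,1)=-2$ and the other rewards are 0. Identify $q$ with the probability of action 0. For $Q=[q^-,q^+]$ let $S(Q)=\{\rho\in\mathcal R:|\rho|\ge1-(q^+-q^-)\}$. An informed agent approaches this set by playing 0 if $q^-+q^+\ge1$, and 1 otherwise.

An opportunistic strategy would approach $\{|\rho|\ge1\}$ whenever $q_n$ converges in $(0,1)$. In round $j$, let the opponent use $q=1/2+(-1)^j/(j+3)$ until $(-1)^j\bar r_n>1/2$. Every round ends almost surely, because against that $q$ only the component of sign $(-1)^j$ is attainable in the long run. Then $q_n\to1/2$, while $\bar r_n$ changes sign infinitely often and so accumulates at 0. □

## 4. The approachability algorithm

### 4.1. Enforceable inequalities

The algorithm uses enforceability through the following estimate.

**Lemma 2.** *Let $g$ be enforceable on $K$, with $|g|\le1$ on $\mathcal R$. Let $p_\lambda(x)$ attain the maximum in (1), let $\alpha$ be as in Fact 1, and put*
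$$\varphi(x,z)=Pw_\lambda(x,p_\lambda,z)-w_\lambda(x)+\lambda g(x,p_\lambda,z)+\lambda^{1+\alpha}.$$
*For all small $\lambda$,*
$$\varphi(x,q)\ge0\quad(q\in K_x),\qquad \varphi(x,z)\ge-2\lambda^\alpha\quad(z\in\mathcal Z).\tag{2}$$

*Proof.* We have $0\le u-w_\lambda\le\lambda^\alpha$. For $q\in K_x$, the third term of (1) gives $Pw_\lambda-w_\lambda+\lambda g\ge-\lambda(u-w_\lambda)\ge-\lambda^{1+\alpha}$. For any $z$, the second term gives $Pw_\lambda\ge Pu-\lambda^\alpha\ge w_\lambda(x)-\lambda^\alpha$. □

The next lemma says that a failure of enforceability defeats even an informed agent. The one after it gives a test by stationary strategies. Both are proved in Appendix A.

**Lemma 3.** *Let $K\subseteq Q$, with $K$ polytopal, and suppose that $g$ is not enforceable on $K$. There are $x\in\operatorname{dom}K$ and constants $B,C>0$ with the following property. For every $\eta>0$ and every $\eta$-safe strategy, some $Q$-strategy ensures, from $x$, that*
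$$\mathbb P(\text{the play leaves }\operatorname{dom}K)\le C\eta,\qquad \mathbb E\liminf_n g(\bar r_n)\le-B+C\eta .$$

**Lemma 4.** *Let $K$ be polytopal. Suppose that for every $\eta>0$ and every $y\in\prod_{x\in\operatorname{dom}K}K_x$ there is a stationary $p$ such that:*

(a) *for $x\in\operatorname{dom}K$, we have $Pu(x,p,z)\ge u(x)-\eta$ for all $z$, and $Pu(x,p,q)\ge u(x)$ for all $q\in K_x$;*

(b) *$g$ has nonnegative average on every recurrent class of $(p,y)$ contained in $\operatorname{dom}K$.*

*Then $g$ is enforceable on $K$.*

### 4.2. The algorithm

Time is divided into epochs, epochs into runs, and runs into phases. Epoch $k$ starts at a deterministic stage $n_k$ and has accuracy $\gamma=1/k$. Before stage $n_1$ the agent plays safe actions. Each epoch may adjoin its own memory to the state, and we suppress this in the notation.

The input for epoch $k$ is an integer $J$ and, for every polytopal $K$, a list of affine functions $g_{K,1},\dots,g_{K,J}$. They must be bounded by 1 in absolute value on $\mathcal R$, and all their convex combinations must be enforceable on $K$.

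**Runs.** Fix a finite $G\subset\Delta(\mathcal Z)$ in which every $q$ has a rounding $[q]$ with the same support and $\|q-[q]\|_1\le\gamma$. The agent keeps sets $H_x\subseteq G$, which are empty at the start of the epoch. Its *model* of the opponent is $K_x=(\operatorname{conv}H_x)^\gamma$.

The model is fixed during a run. From the start of the run, the visits to each state are cut into consecutive blocks as in §3.1. Within the epoch, a new run starts in two cases.

1. A block at $x$ is completed with frequency $\hat q\notin K_x$. Then $[\hat q]$ is added to $H_x$.
2. The value $u(x_t)$ changes, and this is one of its first $k$ changes in the epoch. Then all the sets $H_x$ are emptied. This rule takes precedence over the first.

In case 1 the point $[\hat q]$ is new, since otherwise $\hat q\in K_x$. Hence the epoch has at most $N_k=(k+1)(|\mathcal X||G|+1)$ runs.

**Counters.** Write $g_j=g_{K,j}$. A run that starts at stage $s$ sets $m_s^j=\sqrt s$ for $j\le J$, and updates
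$$m_{t+1}^j=\max\big\{\sqrt{t+1},\ m_t^j+g_j(r_t)+\gamma\big\}=m_t^j+g_j(r_t)+\gamma+f_t^j.\tag{3}$$
This defines $f_t^j\ge0$, the shortfall written off at stage $t$. Put $f_t=\sum_jf_t^j$, and $f_t=0$ before $n_1$. Note that $|m_{t+1}^j-m_t^j|\le2$.

**Phases.** Let $\Theta$ be a finite $\gamma/4$-net, in $\ell_1$, of the probability vectors on $\{1,\dots,J\}$, and put $g_\theta=\sum_j\theta_jg_j$. Only finitely many pairs $(K,g_\theta)$ can occur in the epoch. Choose one $\alpha\in(0,1]$ for which Lemma 2 applies to all of them, and let $\beta=\alpha/2$.

A phase that starts at stage $s$ computes
$$\mu=\min_jm_s^j,\qquad \lambda=\sum_j(m_s^j)^{-1-\beta},\qquad L=\lceil\mu^{1-\alpha/4}\rceil .$$
It takes $\theta\in\Theta$ nearest to the vector $\big((m_s^j)^{-1-\beta}/\lambda\big)_j$. It then plays the stationary strategy $p_\lambda$ of $\Gamma(K,g_\theta)$ for $L$ stages, or until the run ends.

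### 4.3. Performance of the algorithm

**Proposition 1.** *For every $\varepsilon>0$, the stages $n_k$ can be chosen so that the following hold from every state and against every opponent.*

(a) *There is a submartingale $Y_n$ with $|Y_n-u(x_n)|\le\varepsilon$. In particular, the strategy is $2\varepsilon$-safe.*

(b) *$\sum_{t\le n}f_t=O(n^{3/4})$ almost surely. The same holds in expectation, uniformly over the opponent's strategies.*

(c) *If a run of epoch $k$ has model $K$, starts at $s$ and contains $n$, then for every $j$,*
$$\sum_{t=s}^ng_{K,j}(r_t)\ge-\sum_{t=s}^n(1/k+f_t).$$

(d) *If all blocks completed by the algorithm in epoch $k$ have their frequencies in the corresponding sets $Q_x$, then every model of that epoch is contained in $Q^{2/k}$.*

### 4.4. Proofs

*Proof of Proposition 1.* Part (c) follows by summing (3), since $m_{n+1}^j\ge\sqrt s$. Part (d) follows from $\operatorname{conv}H_x\subseteq Q_x^\gamma$.

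For (a) and (b), fix $k$ and a phase of epoch $k$ that starts at $s$. The asymptotic notation refers to $\mu\to\infty$ with $k$ fixed, and is uniform over phases. Since $\mu\ge\sqrt s\ge\sqrt{n_k}$, all the estimates take effect once $n_k$ is large enough. We have
$$\lambda\asymp\mu^{-1-\beta},\quad \lambda L\asymp\mu^{-3\alpha/4},\quad \lambda^\alpha=O(\mu^{-\alpha}),\quad \tau(s+L)\le\tau(\lceil3\mu^2\rceil)=\mu^{o(1)}.\tag{4}$$
Also $L=o(\mu)$, so each counter changes by a factor $1+o(1)$ during the phase.

*Step 1: the cost of an incorrect model.* Let $\varphi$ be the function of Lemma 2 for this phase. Put $D_s=0$ and $D_{t+1}=\max\{0,D_t-\varphi(x_t,z_t)\}$, so that
$$D_t=\max_{s\le i\le t}\Big(-\sum_{l=i}^{t-1}\varphi(x_l,z_l)\Big).$$
The visits to a state $x$ during $[i,t)$ consist of whole blocks with frequencies in $K_x$, and at most two further pieces of blocks. Indeed, a block with frequency outside $K_x$ ends the run, so it can only be the last piece. By (2), each whole block contributes a nonnegative sum of $\varphi$. Hence, on every sample path,
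$$0\le D_t\le4|\mathcal X|\,\tau(s+L)\,\lambda^\alpha=o(\lambda L).\tag{5}$$

*Step 2: the drift within a phase.* Let $\psi(m)=m^{-\beta}/\beta$, and define
$$U_t=w_\lambda(x_t)-\sum_j\psi(m_t^j)+D_t-\tfrac\gamma2\lambda(t-s).$$
By (4) and (5), $|U_t-u(x_t)|=o(1)$. In this step, $U_{t+1}$ is computed with the parameters of the phase that contains $t$.

Conditionally on the history and on $z_t$, the expectation of $w_\lambda(x_{t+1})-w_\lambda(x_t)+\lambda g_\theta(r_t)$ is $\varphi(x_t,z_t)-\lambda^{1+\alpha}$. Moreover, $D_{t+1}-D_t\ge-\varphi(x_t,z_t)$. Writing $\mathbb E_t$ for expectation given the history at stage $t$, we obtain
$$\mathbb E_t\big[w_\lambda(x_{t+1})-w_\lambda(x_t)+D_{t+1}-D_t+\lambda g_\theta(r_t)\big]\ge-\lambda^{1+\alpha}.\tag{6}$$

By the mean value theorem,
$$\psi(m_t^j)-\psi(m_{t+1}^j)=\zeta_j^{-1-\beta}\big(g_j(r_t)+\gamma+f_t^j\big),$$
where $\zeta_j$ lies between $m_t^j$ and $m^j_{t+1}$, and so $\zeta_j=(1+o(1))m_s^j$. If $f_t^j>0$, then $\zeta_j\le\sqrt{t+1}+1$. As $\beta\le1/2$, this gives $\zeta_j^{-1-\beta}\ge\frac12t^{-3/4}$. By the choice of $\theta$,
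$$\sum_j\big(\psi(m_t^j)-\psi(m_{t+1}^j)\big)\ge\lambda\big(g_\theta(r_t)+\tfrac34\gamma-o(1)\big)+\tfrac12t^{-3/4}f_t.\tag{7}$$
Combining (6) and (7) yields
$$\mathbb E_t\big[U_{t+1}-U_t-\tfrac12t^{-3/4}f_t\big]\ge\lambda\big(\gamma/4-o(1)\big)\ge0.\tag{8}$$

*Step 3: changes of phase and run.* Suppose that a phase lasts its full $L$ stages and the run continues. The new discount rate is $(1+o(1))\lambda$, and both the old and the new discounted values are within $O(\lambda^\alpha)$ of $u$. Recomputing $U$ with the new parameters therefore changes it by at least
$$\tfrac\gamma2\lambda L-D_{s+L}-O(\lambda^\alpha),$$
which is nonnegative by (4) and (5).

Choose the increasing sequence $n_k$ so that the preceding estimates hold, and so that $|U_t-u(x_t)|\le\eta_k=\varepsilon2^{-k}/(4N_k)$ for the parameters of epoch $k$. Put $U_t=u(x_t)$ before $n_1$, where the drift is nonnegative because the actions are safe. The jumps caused by recomputing $U$ at the starts of runs have total absolute size at most $\sum_k2N_k\eta_k=\varepsilon/2$.

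Let $Y_n$ be $U_n$ minus the sum of these jumps up to stage $n$. Then $|Y_n-u(x_n)|\le\varepsilon$, and by (8), $Y_n-\frac12\sum_{t<n}t^{-3/4}f_t$ is a submartingale. This proves (a). It also gives
$$\mathbb E\sum_tt^{-3/4}f_t\le2(\max u-\min u+2\varepsilon),$$
which implies (b). □

*Proof of Theorem 1.* (i)⇒(ii). If the opponent uses a $Q$-strategy and the play stays in $\operatorname{dom}Q$, then by Lemma 1 it is almost surely $Q^\delta$-restricted for every $\delta$. Every limit point of $\bar r_n$ lies in $S^+(Q^\delta)\subseteq S(Q^{2\delta})$ for every $\delta$, and hence in $S^+(Q)$.

(ii)⇒(iii). Suppose that $g\ge0$ on $S^+(K)$ and that $g$ is not enforceable on $K$. Apply Lemma 3, with $Q=K$, to an $\eta$-safe strategy given by (ii). On plays that stay in $\operatorname{dom}K$ we have $\liminf g(\bar r_n)\ge0$ almost surely. Thus $\mathbb E\liminf g(\bar r_n)\ge-O(\eta)$, which contradicts the lemma for small $\eta$.

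(iii)⇒(i). For epoch $k$, take a $\gamma/2$-net $\rho_1,\dots,\rho_J$ of $\mathcal R$. Let $-g_{K,j}$ be a 1-Lipschitz affine minorant of the convex function $d(\cdot,S^+(K))$ that is exact at $\rho_j$. Then $|g_{K,j}|\le1$ on $\mathcal R$ and $g_{K,j}\ge0$ on $S^+(K)$. By (iii), these lists are valid inputs. Furthermore,
$$d(\rho,S^+(K))\le\gamma+\max_j\big(-g_{K,j}(\rho)\big)\qquad(\rho\in\mathcal R).$$

Run the algorithm with $\varepsilon/2$, so that it is $\varepsilon$-safe. By Proposition 1(c), the average reward $\rho$ over an initial segment $[s,n]$ of a run satisfies
$$(n-s+1)\,d(\rho,S^+(K))\le\sum_{t=s}^n(2/k+f_t).$$
Suppose that the play is $Q$-restricted, and fix $\delta>0$. By Proposition 1(d), all models in sufficiently late epochs satisfy $S^+(K)\subseteq S(Q^\delta)$. Let $k(t)$ be the epoch containing $t$. Summing over runs and using convexity,
$$n\,d(\bar r_n,S(Q^\delta))\le O(1)+\sum_{t=n_1}^n\big(2/k(t)+f_t\big)=o(n).$$
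The only exceptional null set is that of Proposition 1(b), which does not depend on $Q$. Since $\delta$ is arbitrary, (i) follows. □

## 5. Opportunistic optimal strategies in zero-sum games

Let the reward be scalar, with values in $[0,1]$, and let $v$ be the value. Every $\eta$-optimal strategy is $\eta$-safe for $v$, because the opponent can switch to a nearly optimal strategy at any bounded stopping time.

A *finite-memory restriction* is a restriction $Q$, with nonempty components, in the game obtained by adjoining some memory. Define
$$V_Q(\xi)=\inf_{\eta>0}\ \sup_\pi\ \inf_\sigma\ \mathbb E_\xi^{\pi,\sigma}\liminf_n\bar r_n,\qquad V_Q^+=\sup_{\delta>0}V_{Q^\delta}.$$
Here $\pi$ ranges over the strategies that are $\eta$-safe for $v$, and $\sigma$ over the $Q$-strategies. Thus $V_Q\ge v$ is what an agent who is told $Q$ can guarantee without endangering the value. When all components of $Q$ are singletons, $Q$ describes a *finite automaton*, with deterministic updating and mixed actions.

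**Theorem 2.** *For every finite zero-sum stochastic game and every $\varepsilon>0$, the agent has an $\varepsilon$-optimal strategy with the following property. From every state and against every opponent, almost surely, for every finite-memory restriction $Q$ such that $q_n\in Q_{\xi_n}$ for all large $n$,*
$$\liminf_n\bar r_n\ \ge\ \liminf_nV_Q^+(\xi_n).\tag{9}$$
*If $Q$ describes a finite automaton, (9) holds with $V_Q$ in place of $V_Q^+$.*

The strategy depends on neither the restriction nor the memory. We prove the theorem with $u=v+\kappa v^2$, where $0<\kappa\le1/2$. The identity
$$u(x')-u(x)=(1+2\kappa v(x))\big(v(x')-v(x)\big)+\kappa\big(v(x')-v(x)\big)^2\tag{10}$$
shows that $u$ is defensible, and that $\eta$-safety for $v$ implies $2\eta$-safety for $u$. Lemma 3 therefore gives, with either $u$ or $v$ as the safety function,
$$K\subseteq Q\text{ polytopal},\quad c\le V_Q\text{ on }\operatorname{dom}K\quad\Longrightarrow\quad r-c\text{ is enforceable on }K.\tag{11}$$
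The quadratic term makes fair gambles strictly favorable. This yields the following lemma, proved in Appendix B.

**Lemma 5.** *Let $Q$ describe a finite automaton, let $I$ be a nonempty set of states, and let $c<\min_IV_Q$. For some $\delta>0$, the function $r-c$ is enforceable on $(Q|_I)^\delta$ with safety function $u$.*

*Proof of Theorem 2.* Enumerate all memories, and in epoch $k$ adjoin the product of the first $k$. Take $J=1$ and $g_{K,1}=r-c(K)$, where $c(K)$ is the largest multiple of $1/k$ in $[0,1]$ for which this function is enforceable on $K$. It exists by (11) with $c=0$. Run the algorithm with a parameter $\varepsilon'$. If $K_t$ is the model at stage $t$, Proposition 1(c) gives
$$\sum_{t=n_1}^nr_t\ge\sum_{t=n_1}^n\big(c(K_t)-1/k(t)-f_t\big).\tag{12}$$

*Opportunism.* Let $Q$ be as in the theorem, and let $I$ be the set of states that $\xi_n$ visits infinitely often. Take $c<\min_IV_Q^+$, or $c<\min_IV_Q$ in the case of an automaton. By (11), or by Lemma 5, there are $\delta>0$ and a polytopal $K^*\supseteq(Q|_I)^\delta$ on which $r-c$ is enforceable.

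For large $k$, the memory of $Q$ is a factor of the memory of epoch $k$. The proof of Lemma 1 still applies when the block opening at $t$ is defined using the memory of epoch $k(t)$. Thus, outside a null set that does not depend on $Q$, all block frequencies in late epochs lie in $(Q|_I)^{\delta/2}$, viewed as a restriction for the larger memory.

By Proposition 1(d), late models are contained in $K^*$. Hence $c(K_t)\ge c-1/k(t)$ for all large $t$. Now (12) and Proposition 1(b) give $\liminf\bar r_n\ge c$. This proves (9) and its version for automata.

*Optimality.* Take $4\varepsilon'$ smaller than every gap between distinct values of $u$. Each increase of $u(x_n)$ makes $Y_n$ cross one of finitely many fixed intervals upward, and there are fewer than $|\mathcal X|$ decreases between successive increases. By the upcrossing inequality, the expected number of changes of $u(x_n)$ is at most a constant $C$, uniformly over opponents. In particular, $v(x_n)$ converges almost surely. Safety gives
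$$\mathbb E\,v(x_n)\ge v(x_1)-2\varepsilon'-\kappa.$$
Applying (9) with $Q_x=\Delta(\mathcal Z)$, we get $\mathbb E\liminf\bar r_n\ge v(x_1)-2\varepsilon'-\kappa$.

For finite horizons, recall the second rule for starting a run. Except with probability $C/k(t)$, every state of $\operatorname{dom}K_t$ has value $v(x_t)$. In that case (11) gives $c(K_t)\ge v(x_t)-1/k(t)$. Taking expectations in (12) yields
$$\mathbb E\,\bar r_n\ge v(x_1)-2\varepsilon'-\kappa-o(1),$$
uniformly over opponents. It remains to choose $2\varepsilon'+\kappa<\varepsilon$. □

**Remark 1.** The benchmark cannot be evaluated at the initial state in general. Let the agent's first move select one of two permanent states, in each of which the opponent chooses a reward of 0 or 1. Consider the two restrictions that force the reward 1 in one of these states. An informed agent gets 1 under either, while no single strategy guarantees more than 1/2 under both. Thus (9) does not exclude irreversible moves that preserve the value and turn out to have been unlucky.

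**Remark 2.** The informed agent must also be required to be safe. Let one action always pay 1/2. Let another pay 1 against $z=0$, and lead to a permanent reward of 0 against $z=1$. The best reply to the constant action 0 earns 1, while $\varepsilon$-optimal strategies earn at most $1/2+o(1)$ as $\varepsilon\to0$. When $v$ is constant, safety is vacuous, and $V_Q$ is the ordinary lower value of the restricted game.

## 6. The dual condition and constrained regret minimization

In this section $u=0$. A *class* is a pair $(C,y)$, with $y=(y_x)_{x\in C}$ a family of mixed actions of the opponent, such that $C$ is a minimal nonempty set of states that no action of the agent can leave against $y$. The agent then faces a communicating decision process on $C$. Let $F(C,y)$ be the set of reward vectors of its invariant state-action distributions.

A *goal function* selects a point $r^*(C,y)\in F(C,y)$ for every class. No regularity is assumed. It defines the target map
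$$R(Q)=\overline{\operatorname{conv}}\{r^*(C,y):\ y_x\in Q_x\text{ for all }x\in C\}.$$

**Theorem 3.** *In every finite stochastic game and for every goal function, there is a strategy that is opportunistic for $R$.*

*Proof.* We verify Theorem 1(iii) through Lemma 4, whose condition (a) is trivial here. Let $g\ge0$ on $R^+(K)\supseteq R(K)$, and fix $y\in\prod_{x\in\operatorname{dom}K}K_x$.

On each class $C\subseteq\operatorname{dom}K$ of $y$ we have $g(r^*(C,y))\ge0$. By Fact 2(c), some stationary strategy on $C$ has nonnegative average $g$ from every state. These classes are disjoint, so let $p$ use these strategies on them and be uniform elsewhere.

A recurrent class of $(p,y)$ in $\operatorname{dom}K$ that avoided all these sets would be closed under every action. It would then contain one of them, which is impossible. So each such recurrent class meets one of these sets, and therefore lies in it. This is condition (b). □

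**Corollary 1.** *Let $S$ be a closed set, not necessarily convex, that meets every $F(C,y)$, and choose $r^*(C,y)\in S$. There is a strategy that approaches $\operatorname{conv}S$ against every opponent and has the following further property. Against a stationary strategy $y$, the play almost surely settles in a class $C$. If $r^*(C,\cdot)$ is continuous at $y$ among strategies with the same supports, then $\bar r_n\to r^*(C,y)\in S$.*

*Proof.* Use the strategy of Theorem 3. The first claim is the case $Q_x=\Delta(\mathcal Z)$.

For the second, let $I$ be the set of states visited infinitely often, and let $Q_x=\{y_x\}$ on $I$ and $Q_x=\emptyset$ elsewhere. By Lemma 1, $\bar r_n$ approaches $R(Q^\delta)$ for every $\delta$, so these sets are nonempty. For small $\delta$, the members of $Q^\delta$ have the same supports as $y$. Hence $I$ contains a class $C$ of $y$. The play cannot leave $C$, so $I=C$. Under the continuity assumption, $R(Q^\delta)$ shrinks to $\{r^*(C,y)\}$. □

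We return to Example 2. Let $r=(b,c)$, where $b$ is a scalar reward and $c$ a cost vector, and let $\Lambda$ be a closed convex constraint set. Assume that the constraint can be met in every class, and put
$$b^*(C,y)=\max\{b:\ (b,c)\in F(C,y),\ c\in\Lambda\}.$$

**Corollary 2.** *There is a strategy under which $d(\bar c_n,\Lambda)\to0$ almost surely against every opponent. Moreover, almost surely, whenever the play is $Q$-restricted,*
$$\liminf_n\bar b_n\ge\sup_{\delta>0}\ \inf\{b^*(C,y):\ y_x\in Q^\delta_x\text{ for all }x\in C\}.$$
*Against a stationary $y$, it attains $b^*(C,y)$ in the class where the play settles, provided that $b^*(C,\cdot)$ is continuous at $y$ among strategies with the same supports.*

*Proof.* Let $r^*(C,y)$ attain the maximum, and apply Theorem 3. The cost constraint and any lower bound on $b$ are preserved by closed convex hulls. The last claim follows as in Corollary 1. □

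## 7. Conclusion and future work

For convex long-run goals, an agent in a finite stochastic game does not need to be told how its opponent is restricted. What can be approached safely with that knowledge can be approached safely without it, up to an arbitrarily small enlargement of the restriction. In zero-sum games this is compatible with the full Mertens–Neyman guarantee.

Three questions remain open here. Our blocks have subpolynomial length because the exponent $\alpha$ may decrease from epoch to epoch, and we do not know whether longer blocks are possible. The algorithm enumerates many models, and we give no convergence rates for the opportunistic targets. Finally, Remark 1 shows that guarantees measured from the initial state must be traded off across restrictions, and it would be interesting to describe that trade-off.

## Appendix A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $w$ be the value of $\Gamma(K,g)$, and let $B=\max(u-w)>0$ be attained at $x$. Then $x\in\operatorname{dom}K$. Let $\sigma'$ be an $\eta$-optimal strategy of the minimizer in $\Gamma(K,g)$. From $x$, it holds the expected average payoff over all long horizons to at most $u(x)-B+\eta$.

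Let $\pi$ be $\eta$-safe. Play $\sigma'$ against $\pi$ in the original game, drawing $z$ from $q$ whenever $\sigma'$ continues with $q$, and playing $z$ when it strikes with $z$. Then $\pi$ induces a strategy in $\Gamma(K,g)$, since the agent there can sample each $z$ privately from its conditional law given the state, $a$, $q$ and the next state.

Let $T\le\infty$ be the stage at which $\sigma'$ stops or strikes. Put $T'=T$ for a stop and $T'=T+1$ for a strike. Conditionally on the opponent's private randomization, it uses a pure strategy, and $T$ and $T'$ are stopping times. Safety therefore gives, for $i=n$ and for $i=n+1$,
$$\mathbb E[u(x_{T'});T\le n]+\mathbb E[u(x_i);T>n]\ge u(x)-\eta.\tag{13}$$

By (13) with $i=n$, the expected payoff at stage $n$ of $\Gamma(K,g)$ is at least $u(x)-\eta+\mathbb E[g(r_n);T>n]$. Averaging over stages and applying Fatou's lemma gives
$$\mathbb E[\liminf_n g(\bar r_n);\,T=\infty]\le-B+2\eta.\tag{14}$$

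Next let the agent follow $\pi$ for $n$ stages and then play $\eta$-optimally in $\Gamma(K,g)$. Since $w\ge u-B$, inequality (13) with $i=n+1$ shows that its long-run expected payoff is at least $u(x)-2\eta-B\,\mathbb P(T>n)$. Comparing this with the guarantee of $\sigma'$ and letting $n\to\infty$, we get
$$\mathbb P(T<\infty)\le3\eta/B.\tag{15}$$

Finally, let $\sigma$ follow $\sigma'$ before stage $T$, and a fixed $Q$-strategy from stage $T$ on. By convexity, its behavioral form is a $Q$-strategy. On $\{T=\infty\}$ the play stays in $\operatorname{dom}K$. Both claims follow from (14), (15) and the boundedness of $g$ on $\mathcal R$. □

*Proof of Lemma 4.* Fix $\eta>0$. Given $y$, take $p$ as in the hypothesis, and make the states outside $\operatorname{dom}K$ absorbing with payoff 0. Fact 2(a) gives $h$ with $g+Ph-h\ge0$ on $\operatorname{dom}K$. The same $p$ and $h$ satisfy
$$g(x,p,y'_x)+Ph(x,p,y'_x)-h(x)\ge-\eta\qquad(x\in\operatorname{dom}K)\tag{16}$$
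for all $y'$ near $y$. By compactness, there is $\bar h$ such that every $y'\in\prod_{x\in\operatorname{dom}K}K_x$ admits $p$ and $h$ satisfying (a), (16) and $|h|\le\bar h$.

Fix $\lambda$. By the minimax theorem, for each $x\in\operatorname{dom}K$ there is $y'_x\in K_x$ such that (1) remains true when $K_x$ is replaced by $\{y'_x\}$. Take $p$ and $h$ for this $y'$, and put $e=w_\lambda-u$. Then $e=0$ outside $\operatorname{dom}K$. On $\operatorname{dom}K$, condition (a) gives
$$e(x)\ge\min\Big\{-\eta,\ \frac{\lambda g(x,p,y'_x)+Pe(x,p,y'_x)}{1+\lambda}\Big\}.$$
Let $x$ minimize $e-\lambda h$. If $e(x)<-\eta$, then $x\in\operatorname{dom}K$, and
$$(1+\lambda)e(x)\ge\lambda g+Pe\ge\lambda\big(g+Ph-h(x)\big)+e(x)\ge e(x)-\lambda\eta,$$
which is a contradiction. So $e(x)\ge-\eta$, and $e\ge-\eta-2\lambda\bar h$ everywhere. Let $\lambda\to0$ and then $\eta\to0$. □

## Appendix B. Proof of Lemma 5

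Work in the game with the automaton's memory adjoined, and write $Q_x=\{y_x\}$. Let $c^*=\min_IV_Q$ and $g=r-c^*$. By (11), $g$ is enforceable on $Q|_I$ with safety function $v$. Take the corresponding $w_\lambda\to v$ and $p_\lambda$. For $x\in I$, Lemma 2 and (1) give, with $p=p_\lambda$,
$$Pw_\lambda(x,p,y_x)-w_\lambda(x)+\lambda g(x,p,y_x)+\lambda^{1+\alpha}\ge0,\qquad \min_zPv(x,p,z)\ge v(x)-o(1).\tag{17}$$

Call an action $a$ at $x\in I$ *losing* if $Pv(x,a,y_x)<v(x)$. Call it *neutral* if against $y_x$ the next state surely has value $v(x)$, and *gainful* in the remaining case. A non-losing action exists, because $v$ is defensible. By (10), a gainful action has $Pu(x,a,y_x)>u(x)$.

Let $K=(Q|_I)^\delta$. For small $\delta$, every $q\in K_x$ has the support of $y_x$. Every non-losing action then has $Pu(x,a,q)\ge u(x)$ for all $q\in K_x$, with strict inequality if it is gainful.

Let $I_0$ be the largest subset of $I$ that has no gainful actions and that neutral actions cannot leave against $y$. Define a stationary $p$ as follows.

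- On $I_0$, condition $p_\lambda$ on the neutral actions. By (17), the probability that $p_\lambda$ gives to losing actions there tends to zero. For small $\lambda$, each losing action makes the first expression in (17) negative. Hence both parts of (17) continue to hold for $p$.
- On $I\setminus I_0$, play a $u$-safe mixed action with probability $1-\lambda$, and a uniformly chosen non-losing action otherwise.

By (10), for every $\eta>0$ this $p$ satisfies Lemma 4(a) for $u$ once $\lambda$ is small.

Now let $y'\in\prod_{x\in I}K_x$, and let $E\subseteq I$ be a recurrent class of $(p,y')$. Suppose that $E$ avoids $I_0$. The drift of $u$ on $E$ is nonnegative, and therefore zero. So $E$ has no gainful actions, and neutral actions cannot leave it. This contradicts the maximality of $I_0$. Thus $E$ meets $I_0$, and since $p$ does not leave $I_0$, we have $E\subseteq I_0$.

The set $E$ is also a recurrent class of $(p,y)$. Integrating the first part of (17) against its invariant distribution shows that its average reward under $(p,y)$ is at least $c^*-\lambda^\alpha$.

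The positive transition probabilities of $(p,y')$ and $(p,y)$ have ratios $1+O(\delta)$, with a constant that depends on $y$ but not on $p$. By Fact 2(b), their average rewards on $E$ differ by $O(\delta)$, again uniformly in $p$. Fix $\delta$ so that this difference is less than $(c^*-c)/2$. For all small $\lambda$, condition (b) of Lemma 4 then holds for $r-c$, and that lemma completes the proof. □
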